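# Proper Scoring Rules, Order Invariance, and Bayes Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A forecaster who predicts a sequence of observations earns a total score that usually depends on the order in which they arrive. For categorical data and the logarithmic score, the total is free of the order precisely when the forecaster is Bayesian. This is de Finetti's theorem, and it explains why the Bayes factor is both a predictive criterion and a function of the unordered data.

We develop a corresponding theory for continuous, real-valued, strictly proper scoring rules on compact metric sample spaces. The log marginal likelihood is replaced by a *marginal score*. This symmetric function of the data equals the total score of a forecasting rule whenever each observation lies in the support of its forecast, and bounds it from below otherwise. Every marginal score has a prior distribution, and every prior occurs. Uniqueness is proved for scores of quadratic type, which include the Brier, categorical spherical, continuous ranked probability and energy score. For these, a prior that has finite-dimensional tangents and is carried by fully supported distributions determines the forecasts almost surely. For such scores and binary variables, the rules with exactly order invariant total score correspond one-to-one to all priors on the unit interval.

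These results define Bayes factors for non-logarithmic scores. For kernel scores, smooth parametric models and smooth positive priors, the expected complexity penalty is asymptotically that of BIC, with the number of parameters replaced by the prior mean of a sandwich trace.

*AMS subject classifications.* Primary 62A01; secondary 60G09, 62F15.

*Key words and phrases.* Bayes factor; Brier score; Continuous ranked probability score; Cross-validation; de Finetti's theorem; Exchangeability; Prequential analysis.

## 1 Introduction

A statistical model can be judged by the forecasts it makes as the data come in (Dawid 1984). A *forecasting rule* assigns a predictive distribution $P(\omega_1,\ldots,\omega_t)$ to each finite sequence of observations. Given a positively oriented scoring rule $S$, it earns the *total score*

$$\sum_{t=1}^{n} S\big(P(\omega_1,\ldots,\omega_{t-1}),\omega_t\big).$$

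We call the rule *order invariant* if this is a symmetric function of the observations for every $n$. For the logarithmic score and categorical data, order invariance means exchangeability. By de Finetti's (1937) theorem, the forecasts are then the posterior predictive distributions under a unique prior. The total score is the log marginal likelihood, and the difference of two such totals is a log Bayes factor.

Gneiting and Raftery (2004, Section 6) used this symmetry to express the log marginal likelihood as a random-fold cross-validation score. They proposed obtaining Bayes factors for other purposes by substituting other proper scores, such as the continuous ranked probability score. If Bayesian updating is retained, however, the symmetry is lost. Laplace's rule of succession, for instance, has total squared error $133/144$ on the sequence $1,1,0$ and $136/144$ on $0,1,1$.

Later work has lived with this difficulty. The prequential criteria of Dawid and Musio (2015) and Shao, Jacob, Ding and Tarokh (2019) depend on the order of the data. Fong and Holmes (2020) considered a class of criteria built on the generalized posteriors of Bissiri, Holmes and Walker (2016), and showed that only the generalized log marginal likelihood is coherent. That criterion is symmetric, but its increments are in general not the scores, under $S$, of any forecasts. For a horizon fixed in advance, symmetric totals can be produced by backward induction, as in the minimax strategies of Koolen, Malek and Bartlett (2014). We know of no earlier description of the rules that are order invariant at all sample sizes under a non-logarithmic score.

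We keep the score and the symmetry, and let them determine the updating. To fix the idea, let $p(a,b)$ be the probability quoted for a one after $a$ ones and $b$ zeros. Order invariance under the Brier score amounts to

$$p(a,b)=p(a,b+1)+\tfrac12\left\{p(a+1,b)^2-p(a,b+1)^2\right\}. \tag{1}$$

In the logarithmic case the corresponding equations are linear in the joint probabilities, and solutions can be mixed. No such device is available for (1). Nevertheless, its $[0,1]$-valued solutions turn out to correspond one-to-one to the probability measures on $[0,1]$.

Section 2 introduces marginal scores for continuous strictly proper scoring rules on compact spaces. Section 3 shows that each has a prior and that all priors occur. Section 4 proves the uniqueness theorem, under conditions on the score and on the dimension and support of the prior. Section 5 treats categorical variables, including (1). Section 6 turns to Bayes factors and their complexity penalty, and closes with the limitations of the results.

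## 2 Marginal scores

Throughout, $\Omega$ is a compact metric space, $\mathcal P$ is the set of Borel probability measures on $\Omega$ with the weak topology, and $S:\mathcal P\times\Omega\to\mathbb R$ is jointly continuous. For a finite signed measure $\nu$ we write $S(P,\nu)=\int S(P,\omega)\,\mathrm d\nu(\omega)$, and we put

$$G(P)=S(P,P),\qquad d(P,Q)=G(Q)-S(P,Q).$$

We assume that $S$ is strictly proper, so that $d(P,Q)>0$ unless $P=Q$. Then $G$ and $d$ are continuous and $G$ is strictly convex.

A *sample* $x$ is a finite sum of unit point masses. Its size is $|x|$, the empty sample is $0$, and $x+\omega$ stands for $x+\delta_\omega$. If $F$ is a function on samples, $\nabla F(x)$ denotes the function $\omega\mapsto F(x+\omega)-F(x)$.

**Definition 2.1** A real function $F$ on samples with $F(0)=0$ is a *marginal score* if, for every sample $x$,

(i) there is a forecast $P_x\in\mathcal P$ such that $\nabla F(x)\le S(P_x,\cdot)$, with equality on the support of $P_x$;

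(ii) $F(x+\omega)-F(x+\omega')\le\rho(\omega,\omega')$ for all $\omega,\omega'$, where $\rho(\omega,\omega')=\max_P\{S(P,\omega)-S(P,\omega')\}$.

It is *exact* if $\nabla F(x)=S(P_x,\cdot)$ everywhere, for all $x$.

The total score of an order invariant rule is an exact marginal score, and conversely. For any marginal score, the rule $x\mapsto P_x$ earns at least $F(x)$ on every ordering of $x$. It earns exactly $F(x)$ on every ordering in which each observation lies in the support of its forecast. Thus (i) permits an extra charge for an outcome that the forecaster had ruled out, and (ii) limits that charge. Example 5.3 shows that this allowance is needed.

For $v\in C(\Omega)$ let

$$\Gamma(v)=\max_{P\in\mathcal P}\Big\{\int v\,\mathrm dP-G(P)\Big\}.$$

The maximizer $P[v]$ is unique, and hence continuous in $v$. The functional $\Gamma$ is convex and monotone, and $\Gamma(v+c)=\Gamma(v)+c$ for constants $c$.

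**Lemma 2.2** *We have $\Gamma(v)=0$ and $P[v]=P$ if and only if $v\le S(P,\cdot)$, with equality on the support of $P$.*

*Proof.* If the latter holds, then $\int v\,\mathrm dQ-G(Q)\le-d(P,Q)$, with equality at $Q=P$. Conversely, let $\Gamma(v)=0$, $P=P[v]$ and $Q=(1-\epsilon)P+\epsilon\delta_\omega$. By propriety, $G(Q)\le(1-\epsilon)G(P)+\epsilon S(Q,\omega)$, so

$$0\ge\int v\,\mathrm dQ-G(Q)\ge\epsilon\{v(\omega)-S(Q,\omega)\}.$$

Letting $\epsilon\to0$ gives $v\le S(P,\cdot)$. Both sides are continuous and have the same $P$-integral, so they agree on the support of $P$. ■

Hence $P_x=P[\nabla F(x)]$, and (i) is equivalent to the backward equation

$$F=\mathcal BF,\qquad\text{where}\quad(\mathcal BF)(x)=\Gamma(F(x+\cdot)). \tag{2}$$

The operator $\mathcal B$ is monotone and commutes with the addition of constants, so it preserves (ii). Also,

$$\int\nabla F(x)\,\mathrm dQ\le G(Q)-d(P_x,Q),\qquad\text{with equality at }Q=P_x. \tag{3}$$

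By (i) and (ii), the increments $\nabla F(x)$ of all marginal scores are uniformly bounded and equicontinuous. Thus $F$ and $P_x$ depend continuously on the observations. By (2) and the Arzelà–Ascoli theorem, the marginal scores form a compact set under uniform convergence on the samples of each fixed size. If $F$ is a marginal score, so is $F(x+\cdot)-F(x)$.

## 3 Marginal scores and prior distributions

### 3.1 The prior of a marginal score

A Bayesian's prior is the law of the limiting empirical distribution of data that are drawn successively from her own forecasts. Fong, Holmes and Walker (2023) built a predictive approach to inference on this fact. We use it as a definition, although our forecasts need not form a martingale.

Fix a marginal score $F$ and a sample $x$. Draw $\xi_{t+1}$ from $P_t=P_{x+Y_t}$, where $Y_t$ is the sample formed by $\xi_1,\ldots,\xi_t$. We write $\Pr^x$ and $E^x$ for this process, and $E_t$ for conditional expectation given the first $t$ draws. If $x=0$ we drop the superscript, write $X_t$ for $Y_t$, and call the law of the sequence $\Pi_F$.

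**Theorem 3.1** *Under $\Pr^x$ there is a random $\theta\in\mathcal P$ such that $Y_t/t\to\theta$ and, for each fixed sample $w$, $P_{w+Y_t}\to\theta$ almost surely. Furthermore,*

$$F(x)-F(z)\le E^xS(\theta,x-z) \tag{4}$$

*for every subsample $z$ of $x$. If $F$ is exact, or if $\theta$ has full support $\Pr^x$-almost surely, then (4) holds for all samples $z$.*

*Proof.* The process $U_t^w=F(w+Y_t)-F(x+Y_t)$ is bounded. By (3),

$$E_tU^w_{t+1}-U^w_t=\int\nabla F(w+Y_t)\,\mathrm dP_t-G(P_t)\le-d(P_{w+Y_t},P_t). \tag{5}$$

So $U^w$ is a supermartingale. It converges, and both sides of (5) tend to zero, almost surely.

Take $w=x+\omega$ with $\omega$ in a countable dense set. By equicontinuity $\nabla F(x+Y_t)$ converges uniformly, so $P_t$ converges to some $\theta$. The strong law for bounded martingale differences gives $Y_t/t\to\theta$. Since $d(P_{w+Y_t},P_t)\to0$, strict propriety gives $P_{w+Y_t}\to\theta$.

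Any uniform limit point $v$ of $\nabla F(w+Y_t)$ therefore satisfies $v\le S(\theta,\cdot)$. If $z$ is a subsample of $x$, we add the missing points one at a time and obtain

$$\limsup_{t\to\infty}\,(-U^z_t)\le S(\theta,x-z).$$

As $-U^z$ is a bounded submartingale, (4) follows. By (5), the limit points also satisfy $\int v\,\mathrm d\theta=G(\theta)$. Under either additional hypothesis, then, $v=S(\theta,\cdot)$. It follows that $F(w+Y_t)-F(Y_t)\to S(\theta,w)$ for each $w$, and the same argument gives (4) for all $z$. ■

We call the law $\pi_F$ of $\theta$ under $\Pi_F$ the *prior* of $F$, and its law under $\Pr^x$ the *posterior* at $x$.

Inequality (4) controls the speed of learning. Let $M_t(\omega)=E_tS(\theta,\omega)$. Almost surely,

$$S(P_t,\xi_{t+1})=F(x+Y_{t+1})-F(x+Y_t)\le M_{t+1}(\xi_{t+1}).$$

Subtracting $M_t(\xi_{t+1})$ and taking conditional expectations gives

$$E_t\,d(\theta,P_t)\le E_t\big[(M_{t+1}-M_t)(\xi_{t+1})\big]. \tag{6}$$

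Thus the posterior must keep moving for as long as $\theta$ remains uncertain.

### 3.2 Existence

**Theorem 3.2** *The map $F\mapsto\pi_F$ is continuous. Every Borel probability measure $\pi$ on $\mathcal P$ is the prior of a marginal score, which can be chosen so that*

$$F(x)\le\max_{P\in\operatorname{supp}\pi}S(P,x)\qquad\text{for all }x. \tag{7}$$

*Proof.* We begin with continuity. Let $s=\max|S|$. Given $\epsilon>0$, choose a finite set $\Omega_\epsilon$ such that each function $S(\cdot,\omega)$ is uniformly within $\epsilon$ of some $S(\cdot,\omega')$ with $\omega'\in\Omega_\epsilon$. Each martingale $M_t(\omega')$ is bounded by $s$, so (6) and the Cauchy–Schwarz inequality give

$$\frac1n\sum_{t<n}E\,d(\theta,P_t)\le2\epsilon+\frac{s\,|\Omega_\epsilon|}{\sqrt n}.$$

For $f\in C(\Omega)$, compactness gives a constant $K$ with $|\int f\,\mathrm d(P-Q)|\le\epsilon+Kd(P,Q)$ for all $P,Q$. Also, $f(\xi_{t+1})-\int f\,\mathrm dP_t$ are bounded martingale differences. Hence $E|\int f\,\mathrm d(X_n/n-\theta)|\to0$ uniformly in $F$. For fixed $n$ the law of $X_n$ is continuous in $F$, because $P[\cdot]$ is uniformly continuous on the compact set of increments. Continuity of $\pi_F$ follows.

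Next let $\pi=\sum_{i=1}^kw_i\delta_{\theta_i}$, with distinct $\theta_i$ and all $w_i>0$. For $c\in\mathbb R^k$ put

$$F_c^-(x)=\max_i\{S(\theta_i,x)+c_i\},\qquad F_c^+(x)=\frac1\eta\log\sum_ie^{\eta\{S(\theta_i,x)+c_i\}}.$$

The second function is the potential of Vovk's (1990) aggregating algorithm. Since $\Gamma(S(\theta_i,\cdot))=0$, we have $\mathcal BF_c^-\ge F_c^-$.

We claim that $\mathcal BF_c^+\le F_c^+$ for small $\eta>0$. Let $u_i$ be the normalized terms of the sum in $F_c^+(x)$. For $\eta\le1/(2s)$, the inequality $e^a\le1+a+a^2$ for $|a|\le1$ gives

$$\int\nabla F_c^+(x)\,\mathrm dQ-G(Q)\le-\sum_iu_i\,d(\theta_i,Q)+2s^2\eta\sum_{i\ne j}u_iu_j.$$

By compactness there is a $\delta>0$ with $d(\theta_i,Q)+d(\theta_j,Q)\ge\delta$ for all $Q$ and $i\ne j$. Thus $\sum_iu_id(\theta_i,Q)\ge\frac\delta2\sum_{i\ne j}u_iu_j$, which proves the claim.

Consequently $\mathcal B^jF_c^-$ increases to a function $F_c$ between $F_c^-$ and $F_c^+$. It satisfies (ii) and (2), and it is convex and 1-Lipschitz in $c$ for the maximum norm. With $V(c)=F_c(0)$, the function $F_c-V(c)$ is a marginal score. Along its process, started at any $x$, we have

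$$F_c(x+Y_t)/t\to G(\theta),\qquad F_c^\pm(x+Y_t)/t\to\max_iS(\theta_i,\theta).$$

So $\theta$ is one of the $\theta_i$. Let $w_i(c)$ be the prior probability of $\theta_i$, which is continuous in $c$.

On the event $\theta=\theta_i$, both $F_c^\pm(X_n)-S(\theta_i,X_n)$ tend to $c_i$, for every $c$. Hence $F_{c'}(X_n)-F_c(X_n)\to c_i'-c_i$. By (3) this difference is a bounded supermartingale under the process of $F_c$, so

$$V(c')-V(c)\ge\langle w(c),c'-c\rangle.$$

We now match the weights by convex minimization, as in semi-discrete optimal transport. The function $V(c)-\langle w,c\rangle$ is unchanged when a constant is added to all $c_i$, and it is at least $\max_ic_i-\langle w,c\rangle$. It therefore has a minimizer $c^*$. The last display gives $\langle w-w(c^*+\epsilon e),e\rangle\le0$ for all $e\in\mathbb R^k$ and $\epsilon>0$. Letting $\epsilon\to0$ shows that $w(c^*)=w$. The bound (7) follows from (4) with $z=0$.

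Finally, approximate a general $\pi$ by finitely supported measures with atoms in $\operatorname{supp}\pi$, and take a convergent subsequence of the marginal scores. The limit satisfies (7), and by continuity its prior is $\pi$. ■

## 4 Uniqueness

### 4.1 Scoring rules of quadratic type

**Definition 4.1** The rule $S$ is of *quadratic type* if there are a separable Hilbert space $\mathcal H$, a continuous map $\varphi:\Omega\to\mathcal H$, a map $g:\mathcal P\to\mathcal H$ and a constant $L$ such that, with $\mu_P=\int\varphi\,\mathrm dP$ and $\|P-Q\|=\|\mu_P-\mu_Q\|$,

$$S(P,\omega)-S(Q,\omega)=\langle g(P)-g(Q),\varphi(\omega)-\mu_Q\rangle-d(P,Q), \tag{8}$$

$$\|g(P)-g(Q)\|\le L\|P-Q\|,\qquad\|P-Q\|^2\le L\,d(P,Q).$$

Integrating (8) with respect to $P$ gives $d(P,Q)\le L\|P-Q\|^2$, so $\|P-Q\|$ metrizes the weak topology. By translating $\varphi$ and projecting $g$, we may suppose that the differences $\varphi(\omega)-\varphi(\omega')$ span a dense subspace. Then $\langle v,\varphi\rangle$ has positive variance under every fully supported distribution, for all $v\ne0$.

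Every strictly proper *kernel score* $S(P,\omega)=-\|\varphi(\omega)-\mu_P\|^2$ is of quadratic type, with $g(P)=2\mu_P$. This covers the Brier score and the continuous ranked probability score on a bounded interval. It covers the weighted version of the latter on $[-\infty,\infty]$, with a positive integrable weight. By Schoenberg's (1938) embedding, it also covers the energy score of index $\alpha\in(0,2)$ on a compact subset of $\mathbb R^m$. For finite $\Omega$, it suffices that $G$ be twice continuously differentiable near the simplex, with positive definite Hessian along it. The spherical score is an example.

We write $\varphi(x)=\int\varphi\,\mathrm dx$, $m(x)=E^xg(\theta)$ and $m_t=E_tg(\theta)$. The symbol $\Delta$ denotes a forward difference in time, and $C$ a constant that may change from line to line.

**Lemma 4.2** *If $S$ is of quadratic type, there is a constant $C$, depending only on $S$, such that every marginal score satisfies*

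$$E_t\|\theta-P_t\|^2\le C\,(E_t\|\Delta m_t\|^2)^{1/2}, \tag{9}$$

$$E\|g(\theta)-m_n\|^2\le C/n,\qquad E\max_{t\le n}\|\varphi(X_t)-t\mu_\theta\|^2\le Cn. \tag{10}$$

*Proof.* By (8), $\Delta M_t(\omega)$ is the sum of $\langle\Delta m_t,\varphi(\omega)\rangle$ and a martingale difference that does not depend on $\omega$. So (6) implies (9).

Put $v_t=E\|g(\theta)-m_t\|^2$. Then

$$v_t\le E\|g(\theta)-g(P_t)\|^2\le C(v_t-v_{t+1})^{1/2}.$$

Hence $1/v_{t+1}\ge1/v_t+1/C^2$ as long as $v_{t+1}>0$, which gives the first bound in (10). By (9) again,

$$\sum_{j\le t<2j}E\|\theta-P_t\|^2\le C(jv_j)^{1/2}\le C.$$

Summing over dyadic blocks shows that $\sum_{t<n}\|\theta-P_t\|$ has $L^2$ norm at most $C\sqrt n$. The remaining part of $\varphi(X_t)-t\mu_\theta$ is a martingale with bounded increments, to which Doob's inequality applies. ■

### 4.2 The uniqueness theorem

A prior $\pi$ has *finite-dimensional tangents* if it is carried by a Borel set $A$ such that each $\theta_0\in A$ admits a finite-dimensional subspace $T\subset\mathcal H$ with

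$$\operatorname{dist}\big(g(\theta)-g(\theta_0),T\big)=o(\|\theta-\theta_0\|)\qquad\text{as }\theta\to\theta_0\text{ in }A. \tag{11}$$

For finite $\Omega$ every prior qualifies. So does every prior, however singular, on a model $\{P_\vartheta:\vartheta\in\Theta\}$ with $\Theta\subset\mathbb R^k$ open, provided that $\vartheta\mapsto g(P_\vartheta)$ is a homeomorphism onto its image and has an injective derivative.

**Theorem 4.3** *Let $S$ be of quadratic type, and let $F$ and $F'$ be marginal scores with the same prior $\pi$, which has finite-dimensional tangents. Suppose that either*

(a) *$\pi$-almost every $\theta$ has full support; or*

(b) *$F$ and $F'$ are exact, and $\pi$-almost every $\theta$ has full support or is an atom of $\pi$.*

*Then $\Pi_F=\Pi_{F'}$, and $F=F'$ on the support of the law of $X_n$, for every $n$.*

The first step of the proof adapts the monotonicity argument of Lasry and Lions (2007). The other steps take the place of the zero–one law of Hewitt and Savage (1955), which is unavailable because $\Pi_F$ need not be exchangeable. The last step uses a barrier of the kind familiar from Hopf's maximum principle.

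*Proof.* Primes refer to $F'$. Couple the two processes so that they have the same limit $\theta$, and put $D=F-F'$.

*Step 1: Reduction.* Let $y$ and $y'$ be samples of equal size. Suppose that (4) holds for all $z$, for $F$ at $y$ and for $F'$ at $y'$. Adding the two inequalities and using (8) gives

$$D(y)-D(y')\le\langle m(y)-m'(y'),\varphi(y)-\varphi(y')\rangle. \tag{12}$$

By Theorem 3.1 this applies almost surely to $X_n$ and $X_n'$. Hence (10) gives $E[D(X_n)-D(X_n')]\le C$.

With $Q_t=P'_{X_t}$, condition (i) and (8) give

$$D(X_{t+1})-D(X_t)=\langle g(P_t)-g(Q_t),\varphi(\xi_{t+1})-\mu_{P_t}\rangle+d(Q_t,P_t)+r_t,$$

where $r_t\ge0$. The first term is a martingale difference with conditional variance at most $Cd(Q_t,P_t)$. Let $a=\sum_tE[d(Q_t,P_t)+r_t]$, and let $a'$ be its counterpart for $-D(X_n')$. Then $a+a'\le C$.

Thus $D(X_n)$ is the sum of an $L^2$-bounded martingale and an integrable increasing process. It converges almost surely, to $D_\infty$ say, and $\sup_n|D(X_n)|$ is integrable. Likewise $D(X_n')\to D_\infty'$, and

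$$a+a'=E(D_\infty-D_\infty').$$

It suffices to prove that $D_\infty\le D'_\infty$ almost surely. For then $a=0$, so that $Q_t=P_t$ and $D(X_t)=0$ almost surely, which gives the theorem.

*Step 2: A typical realization.* Fix a realization outside a null set, and write $\theta_0\in A$ for its limit. We may suppose the following, together with the primed versions.

First,

$$E^{X_n}\sup_t|D(X_n+Y_t)-D(X_n)|\to0. \tag{13}$$

This holds because $E_nU_n\to0$ almost surely whenever $U_n\to0$ almost surely and $\sup_n|U_n|$ is integrable (Blackwell and Dubins 1962, Theorem 2).

Second, at $X_n$, and $\Pr^{X_n}$-almost surely at each $X_n+Y_t$, the posterior is carried by $A$ and (4) holds for all $z$.

Third, there are a finite $B$ and infinitely many $n$, common to both processes, with

$$nE^{X_n}\|\theta-\theta_0\|^2\le B^2,\qquad\|\varphi(X_n)-n\mu_{\theta_0}\|^2\le B^2n. \tag{14}$$

This follows from (10) and Fatou's lemma, applied to the sum of the four normalized quantities. From now on $n$ runs through these values.

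If $\theta_0$ is an atom of $\pi$, Lévy's zero–one law gives $\Pr^{X_n}(\theta\ne\theta_0)\to0$. By (14) and the Cauchy–Schwarz inequality, $m(X_n)$ and $m'(X_n')$ are within $o(n^{-1/2})$ of $g(\theta_0)$. Then (12) gives $D_\infty\le D_\infty'$. So we suppose that $\theta_0$ has full support, and take $T$ from (11).

*Step 3: A pathwise bound on the posterior.* Put $h=n^{-1/2}$, and restart the process of $F$ at $x=X_n$ with fresh draws. Define

$$\beta_t^2=nE_t\|\theta-\theta_0\|^2,\qquad N_t=\frac{m_t-g(\theta_0)}h,\qquad W_t=h\{\varphi(x+Y_t)-(n+t)\mu_{\theta_0}\},$$

and let $Z_t$ be the projection of $W_t$ on $T$. Then $N_t$ is a martingale, $\|N_t\|\le L\beta_t$, and $\beta_0,\|W_0\|\le B$. By (10) and (14), for $\Lambda\ge1$,

$$E^x\max_{t\le\Lambda n}\|W_t\|^2\le C\Lambda^2. \tag{15}$$

Here and for the rest of the proof, $C$ depends only on $S$ and $B$.

Inequality (4) at $x$ and at $x+Y_t$ gives

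$$\int M_0\,\mathrm dY_t\le F(x+Y_t)-F(x)\le\int M_t\,\mathrm dY_t.$$

Subtracting $S(\theta_0,Y_t)$ and using (8), we find that

$$\frac tn\Big(\frac{\beta_t^2}L-LB^2\Big)\le\langle N_t-N_0,W_t-W_0\rangle. \tag{16}$$

For each $\epsilon>0$, the distance in (11) is at most $\epsilon\|\theta-\theta_0\|+K_\epsilon\|\theta-\theta_0\|^2$ on $A$, for some $K_\epsilon$. Hence there are positive constants $\gamma_n\to0$ such that

$$\operatorname{dist}(N_t,T)\le\gamma_n^2(1+\beta_t^2). \tag{17}$$

Restart the process of $F'$ at $x'=X_n'$ independently, and write $\mathbf W_t=(W_t,W_t')$, $\mathbf Z_t=(Z_t,Z_t')$ and $\mathbf N_t=(N_t,N_t')$. By (15) there is an $R$, depending only on $S$ and $B$, such that the event $\mathcal E=\{\|\mathbf W_n\|\le R/2\}$ has probability at least $1/2$.

Fix $\epsilon>0$, and let $\tau$ be the first $t\ge n$ at which

$$\|\mathbf Z_t\|\le\epsilon,\qquad\text{or}\qquad\|\mathbf Z_t\|\ge R,\qquad\text{or}\qquad\|\mathbf W_t\|\ge1/\gamma_n.$$

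We work on $\mathcal E$ and with $n$ large. The steps of $\mathbf W$ have norm at most $Ch$. For $n\le t\le\tau$, split the inner product in (16) along $T$ and its orthogonal complement. By (17),

$$\beta_t^2\le C(1+\beta_t)+C\gamma_n(1+\beta_t^2).$$

So $\beta_t$, $\beta_t'$ and $\|\mathbf N_t\|$ are at most $C$ for $n\le t\le\tau$. In particular, (12) and (17) show that

$$D(x+Y_\tau)-D(x'+Y_\tau')\le C(\epsilon+\gamma_n)\qquad\text{if }\|\mathbf Z_\tau\|\le\epsilon. \tag{18}$$

*Step 4: The two processes come close.* We show that the event in (18) has probability bounded away from zero. Let $n\le t<\tau$ and $q_t=E_t\|\Delta\mathbf N_t\|^2\le C$. By (9), the forecasts $P_t$ and $P_t'$ are within $C(h+h^{1/2}q_t^{1/4})$ of $\theta_0$. Hence

$$\|E_t\Delta\mathbf Z_t\|\le C(h^2+h^{3/2}q_t^{1/4}).$$

Both forecasts tend to $\theta_0$ uniformly, $\theta_0$ has full support, and $T$ has finite dimension. So the conditional covariance of $\Delta\mathbf Z_t$ is at least $\sigma^2h^2$ times the identity on $T\times T$, where $\sigma>0$ does not depend on $n$.

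For $\lambda\ge1$ let $\psi_t=\exp(-\lambda\|\mathbf Z_t\|^2)$. For fixed $\lambda$ and large $n$, a Taylor expansion gives $|\Delta\psi_t|\le C\lambda h\psi_t$ and

$$E_t\Delta\psi_t\ge\psi_t\big\{\lambda^2\sigma^2\epsilon^2h^2-C\lambda(h^2+h^{3/2}q_t^{1/4})\big\}.$$

For $K\ge1$ put $\Phi_t=\psi_t(K+\|\mathbf N_t\|^2)$. We have $E_t\Delta\|\mathbf N_t\|^2=q_t$ and $\big|\Delta\|\mathbf N_t\|^2\big|\le C\|\Delta\mathbf N_t\|$. Therefore

$$\begin{aligned}
E_t\Delta\Phi_t&\ge\psi_t\big\{K\lambda^2\sigma^2\epsilon^2h^2-CK\lambda(h^2+h^{3/2}q_t^{1/4})+q_t-C\lambda hq_t^{1/2}\big\}\\
&\ge\psi_th^2\big\{(K\sigma^2\epsilon^2-C)\lambda^2-C(K\lambda)^{4/3}\big\},
\end{aligned}$$

where the second line uses Young's inequality twice.

Choose $K$ so that the coefficient of $\lambda^2$ is positive, and let $K'$ be a bound for $K+\|\mathbf N_t\|^2$ on $n\le t\le\tau$. Then choose $\lambda$ so large that the last brace is at least 1 and $Ke^{-\lambda R^2/4}\ge4K'p$, where $p=e^{-\lambda R^2}$. None of these choices depends on $n$.

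Up to time $\tau$, the process $\Phi_t$ is bounded by $K'$ and has drift at least $ph^2$. Optional stopping gives $E_n(\tau-n)\le K'n/p$ and

$$4K'p\le\Phi_n\le E_n\Phi_\tau\le K'\big\{p+{\Pr}_n(\|\mathbf Z_\tau\|<R)\big\}.$$

Put $\Lambda=1+K'/p^2$. By Markov's inequality, $\Pr_n(\tau>\Lambda n)\le p$. So with probability at least $p$, the event $\mathcal E$ occurs, $\|\mathbf Z_\tau\|<R$ and $\tau\le\Lambda n$. By (15), the probability that $\|\mathbf W_t\|$ reaches $1/\gamma_n$ by time $\Lambda n$ tends to zero. Hence (18) applies with probability at least $p-o(1)$.

By (13), with probability tending to one, $D$ stays within $\epsilon$ of its initial value along both restarted processes. For large $n$ the two events intersect, so

$$D(X_n)-D(X_n')\le2\epsilon+C(\epsilon+\gamma_n).$$

Letting $n\to\infty$ and then $\epsilon\to0$ gives $D_\infty\le D_\infty'$. ■

## 5 Marginal scores for categorical variables

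### 5.1 Binary variables

Let $\Omega=\{0,1\}$, and identify a forecast with its probability $p$ for a one. Then $S(p,1)$ is strictly increasing and $S(p,0)$ is strictly decreasing (Gneiting and Raftery 2004, Section 3.2). Here the analogy with de Finetti's theorem is complete.

**Theorem 5.1** *Let $\Omega=\{0,1\}$ and let $S$ be of quadratic type. Then every marginal score is exact, and $F\mapsto\pi_F$ is a homeomorphism from the order invariant forecasting rules onto the probability measures on $[0,1]$.*

*Proof.* If $P_x=0$, then (ii) gives $\nabla F(x)(1)\ge S(0,0)-\rho(0,1)=S(0,1)$. The case $P_x=1$ is symmetric, so $F$ is exact. Theorem 3.2 gives continuity and surjectivity. Each endpoint of $[0,1]$ is an atom or a null set of the prior, so Theorem 4.3(b) shows that $\pi_F$ determines $\Pi_F$.

If all forecasts lie in $(0,1)$, every sample has positive probability, and $\Pi_F$ determines $F$. Suppose instead that $P_x=0$ for some $x$. Let $q$ and $r$ be the forecasts after a further one and a further zero. Order invariance gives

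$$S(q,0)-S(0,0)=S(r,1)-S(0,1).$$

The left side is nonpositive and the right side nonnegative, so $q=r=0$. By induction $P_{x+y}=0$ for all $y$. For any starting sample $z$, Theorem 3.1 with $w=x$ now gives $\theta=0$, and (6) gives $P_z=0$. The rule is thus constant, and the same holds if $P_x=1$ for some $x$.

Hence the map is injective. A continuous bijection between compact metric spaces is a homeomorphism. ■

This proves the assertion about (1). For an explicit solution, let $p_0=1/2$ and $p_{j+1}^2=p_j(2-p_j)$ for $j\in\mathbb Z$, with $p_j\in(0,1)$. Then $p(a,b)=p_{a-b}$ solves (1). These forecasts can converge only to 0 or 1, so by symmetry this is the unique solution whose prior puts mass $1/2$ on each endpoint.

Theorem 5.1 also yields exactly order invariant rules for the continuous ranked probability score on $[0,1]$. Let $p$ solve (1). Applying (4) at $x+\delta_1$, with $z=x$ and $z=x+2\delta_1$, shows that $p(a,b)$ is nondecreasing in $a$. Similarly it is nonincreasing in $b$. If $a_u$ of the $n$ observations are at most $u$, then $u\mapsto p(a_u,n-a_u)$, for $0\le u<1$, defines a predictive distribution function. Its total score is an integral of order invariant Brier totals.

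### 5.2 Three or more categories

**Corollary 5.2** *Let $\Omega$ be finite and let $S$ be of quadratic type. The laws $\Pi_F$ under which all limiting frequencies are almost surely positive correspond one-to-one to the probability measures on the open simplex.*

This is immediate from Theorems 3.2 and 4.3. The construction in Theorem 3.2 preserves (ii) with the maximum in $\rho$ restricted to $\operatorname{supp}\pi$. So if $\pi$ is supported close enough to an interior point, all forecasts are close to that point, and the rule is exactly order invariant. For widely spread priors this can fail.

**Example 5.3** Consider the Brier score on $\{1,2,3\}$, and the prior with equal masses at $\theta_1=(1-2\epsilon,\epsilon,\epsilon)$ and $\theta_2=(\epsilon,1-2\epsilon,\epsilon)$. For small $\epsilon$, the common value $s_3=S(\theta_1,3)=S(\theta_2,3)$ is below $-3/2$. We show that no exact marginal score has this prior.

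By symmetry, the construction in Theorem 3.2 with $c=0$ has this prior. Its increments $v=\nabla F(x)$ inherit from $F_c^-$ the properties

$$v(3)=s_3\le\min\{v(1),v(2)\},\qquad|v(1)-v(2)|<2.$$

Since $P[v]$ is the Euclidean projection of $v/2$ on the simplex, outcomes 1 and 2 always have positive probability. After $k$ occurrences of outcome 1, with $k$ large, the forecast is close to $\theta_1$. Hence the samples with counts $(k,k,0)$ and $(k,k,1)$ both have positive probability.

The values of $F$ at these samples differ by $s_3$. At $x=(k,k,0)$, however, symmetry gives $S(P_x,3)\ge-3/2$. By Theorem 4.3, the same is true of every marginal score with this prior.

## 6 Marginal scores, Bayes factors and BIC

Theorem 4.3 fixes the marginal score on the samples that the forecaster regards as possible. There is a canonical choice on all samples.

**Theorem 6.1** *Let $S$ be of quadratic type. Let $\pi$ have finite-dimensional tangents and be carried by fully supported distributions. Then there is a least marginal score $F_\pi$ with prior $\pi$. Uniformly over all samples $x$ of size $n$,*

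$$0\le\max_{P\in\operatorname{supp}\pi}S(P,x)-F_\pi(x)=o(n).$$

*Proof.* Let $F$ be a marginal score with prior $\pi$, and let $F_*$ be the infimum of all such. Then $F_*$ satisfies (ii) and $\mathcal BF_*\le F_*$. By Theorem 4.3, $F_*(X_n)=F(X_n)$ almost surely. Since

$$\mathcal B^{j+1}F_*(X_n)\ge E_n\mathcal B^jF_*(X_{n+1})-G(P_n),$$

the decreasing iterates $\mathcal B^jF_*$ all agree with $F$ along the process. By (ii) they converge to a marginal score, which has the same forecasts as $F$ almost surely, and hence prior $\pi$. This limit must equal $F_*$.

The first inequality follows from (7). For the other bound, let $P\in\operatorname{supp}\pi$ and $\epsilon>0$. Since $M_t\to S(\theta,\cdot)$ uniformly, almost surely, there is a sample $y$ at which (4) holds for all $z$ and $E^yS(\theta,\cdot)$ is uniformly within $\epsilon$ of $S(P,\cdot)$. Hence $F_\pi(x)\ge S(P,x)-\epsilon|x|-C_{P,\epsilon}$ for all $x$. By compactness, finitely many $P$ suffice. ■

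For two models with such priors $\pi_1$ and $\pi_2$, we define the *log Bayes factor under $S$* as $F_{\pi_1}(x)-F_{\pi_2}(x)$. It depends on the unordered data only, and it involves no horizon and no learning rate. For independent observations from any $Q$, Theorem 6.1 shows that its ratio to $n$ converges almost surely to

$$\min_{P\in\operatorname{supp}\pi_2}d(P,Q)-\min_{P\in\operatorname{supp}\pi_1}d(P,Q).$$

The random-fold cross-validation score of Gneiting and Raftery is the average of the total score over all orderings. For the rule $x\mapsto P_x$ it is at least $F(x)$, and it equals $F(x)$ if $F$ is exact. Their identity for the logarithmic score thus holds for all exact marginal scores.

We finally determine the complexity penalty. Call a model $\{P_\vartheta:\vartheta\in\Theta\}$, with $\Theta\subset\mathbb R^k$ open, *smooth* if it has the following properties:

- Each $P_\vartheta$ has full support and a density $p_\vartheta$ with respect to a finite measure $\nu$.
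- The density is three times continuously differentiable in $\vartheta$. It and these derivatives are bounded, uniformly in $\omega$ and locally uniformly in $\vartheta$.
- The map $\vartheta\mapsto\mu_\vartheta=\mu_{P_\vartheta}$ is a homeomorphism onto its image, with injective derivative $\dot\mu_\vartheta$.

The normal family under the weighted continuous ranked probability score is an example. Let $J_\vartheta$ be the negative expected Hessian of $\vartheta\mapsto S(P_\vartheta,\xi)$, and $V_\vartheta$ the covariance matrix of its gradient, where $\xi\sim P_\vartheta$.

**Theorem 6.2** *Let $S$ be a strictly proper kernel score, and let $\pi$ be a prior on a smooth model with a positive, twice continuously differentiable density. Draw $\theta$ from $\pi$, and let $\tilde X_n$ be a sample of $n$ independent observations from $\theta$. Then*

$$E\Big[\sup_\vartheta S(P_\vartheta,\tilde X_n)-F_\pi(\tilde X_n)\Big]=\frac{\log n}2\int\operatorname{tr}(J_\vartheta^{-1}V_\vartheta)\,\mathrm d\pi(\vartheta)+o(\log n).$$

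The proof is in the appendix. For the logarithmic score $J_\vartheta=V_\vartheta$, and the corresponding formula is the penalty $\frac k2\log n$ of Schwarz (1978) and Clarke and Barron (1990).

Our results parallel de Finetti's theorem but do not contain it, because the logarithmic score is unbounded. We have not proved uniqueness for infinite-dimensional priors such as the Dirichlet process, or for scores that are not of quadratic type. Theorem 6.2 is an average over the prior, and we do not prove a version for a fixed parameter value.

## Appendix

We prove Theorem 6.2. Let $R_\vartheta$ be the orthogonal projection on the range of $\dot\mu_\vartheta$. The gradient of the score is $2\dot\mu_\vartheta^*(\varphi-\mu_\vartheta)$, and $J_\vartheta=2\dot\mu_\vartheta^*\dot\mu_\vartheta$. Hence

$$\kappa(\vartheta):=\int\|R_\vartheta(\varphi-\mu_\vartheta)\|^2\,\mathrm dP_\vartheta=\tfrac12\operatorname{tr}(J_\vartheta^{-1}V_\vartheta).$$

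This function is bounded and continuous. Put $\bar\kappa=\int\kappa\,\mathrm d\pi$.

For a marginal score $F$ with prior $\pi$, write $\ell(x)=S(\theta,x)-F(x)$. The supremum in the theorem exceeds $S(\theta,\tilde X_n)$ by at most $n\|\theta-\tilde X_n/n\|^2$, which has bounded expectation. So we must show that $E\ell(\tilde X_n)=(\bar\kappa+o(1))\log n$ for $F=F_\pi$.

We use two inequalities. If (4) holds at $y$ for all samples, and $|z|=|y|$, then

$$\ell(z)\le\ell(y)+\langle g(\theta)-m(y),\varphi(z)-\varphi(y)\rangle. \tag{19}$$

Next, let $\hat X_n$ be generated by any process with conditional distributions $Q_t$ and limit $\theta$, and put $e_t=\varphi(\xi_{t+1})-\mu_{Q_t}$. By (3) and (8),

$$E\ell(\hat X_n)\ge\sum_{t<n}E\big[2\langle\mu_\theta-\mu_{Q_t},e_t\rangle-\|\theta-Q_t\|^2\big], \tag{20}$$

with equality for the process of $F$ itself.

*Upper bound.* Couple $X_n$ and $\tilde X_n$ through $\theta$. By (10) and (19), $E\ell(\tilde X_n)\le E\ell(X_n)+O(1)$. We bound (20) for the process of $F$. Put $b_t=E_t\mu_\theta$ and $v_t=E\|\mu_\theta-b_t\|^2=O(1/t)$.

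On a dyadic block $j\le t<\min(2j,n)$, draw $\theta'$ from the posterior at $X_j$, conditionally independently of everything else. Let $R$ be the projection at $\theta'$. In the first term of (20) we may replace $\mu_{Q_t}$ by $\mu_{\theta'}$. We have $E\|\theta-\theta'\|^2=2v_j$, and

$$\|(I-R)(\mu_\theta-\mu_{\theta'})\|=\epsilon_j\|\theta-\theta'\|,$$

where $0\le\epsilon_j\le1$ and $\epsilon_j\to0$ in probability. The sum of the $e_t$ over the block has $L^4$ norm $O(\sqrt j)$. By Hölder's inequality, the part orthogonal to the range of $R$ contributes $o(1)$ per block, and so $o(\log n)$ in all.

The remaining part of the $t$th term is

$$2E\langle\Delta b_t,Re_t\rangle\le t(v_t-v_{t+1})+\frac1tE\|Re_t\|^2.$$

Here $E\|Re_t\|^2\to\bar\kappa$ by bounded convergence. Summation by parts gives

$$\sum_{t<n}t(v_t-v_{t+1})\le\sum_{t<n}v_t\le\sum_{t<n}E\|\theta-P_t\|^2,$$

which is cancelled by the negative terms in (20). Hence $E\ell(\tilde X_n)\le(\bar\kappa+o(1))\log n$ for every $F$ with prior $\pi$.

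*Lower bound.* Since $F_\pi$ is least, it suffices to treat one marginal score with prior $\pi$. Take the limit $F$ constructed in Theorem 3.2, with all approximating atoms in the model. The approximants satisfy (4) for all $x$ and $z$, because their posteriors are carried by these atoms. By continuity, so does $F$.

We build a comparison process by parametric predictive resampling. Let $\chi:\Theta\to[0,1]$ be smooth with compact support, and put

$$a(\vartheta,\omega)=\chi(\vartheta)(\dot\mu_\vartheta^*\dot\mu_\vartheta)^{-1}\dot\mu_\vartheta^*(\varphi(\omega)-\mu_\vartheta).$$

Draw $\vartheta_0$ from $\pi$, and $\xi_{t+1}$ from $Q_t=P_{\vartheta_t}$. Keep $\vartheta_t$ constant up to a large time $n_0$, and thereafter set $\vartheta_{t+1}=\vartheta_t+a(\vartheta_t,\xi_{t+1})/t$. For fixed $\xi_{t+1}$, each update is a diffeomorphism that is the identity outside the support of $\chi$. The increments are martingale differences of order $1/t$, so $\vartheta_t$ converges to some $\vartheta_\infty$. Put $\theta=P_{\vartheta_\infty}$.

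Let $f$ be the prior density. By a change of variables, one update transforms $f$ into

$$f-\frac1t\operatorname{div}\Big(f\int a(\cdot,\omega)\,p_\cdot(\omega)\,\mathrm d\nu(\omega)\Big)+O(t^{-2}).$$

The integral vanishes. The error is confined to the support of $\chi$, where $f$ is bounded below, so the new density is at most $(1+C/t^2)f$. Given $\epsilon>0$, we can therefore choose $n_0$ so that the law $\hat\pi$ of $\vartheta_\infty$ satisfies $\hat\pi\le(1+\epsilon)\pi$. In particular, $\hat\pi$ is within $\epsilon$ of $\pi$ in total variation.

For $t\ge n_0$,

$$\mu_{\vartheta_{t+1}}-\mu_{\vartheta_t}=\chi(\vartheta_t)R_{\vartheta_t}e_t/t+r_t,\qquad\|r_t\|\le C/t^2.$$

It follows that $E\|\theta-Q_t\|^2=(\int\chi^2\kappa\,\mathrm d\hat\pi+o(1))/t$. The remainders contribute $O(1)$ to the first part of (20), because

$$\sum_uE\Big[\|r_u\|\,\Big\|\sum_{t\le u,\,t<n}e_t\Big\|\Big]\le C\sum_uu^{-3/2}.$$

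The martingale terms contribute $2\sum_{n_0\le t<n}E[\chi\kappa(\vartheta_t)]/t$. Since $2\chi-\chi^2\ge\chi$, the right side of (20) is at least $(\int\chi\kappa\,\mathrm d\hat\pi+o(1))\log n$.

Now use this process with probability $1/(1+\epsilon)$. Otherwise, draw $\theta$ from the normalized remainder $\pi-\hat\pi/(1+\epsilon)$ and sample from it independently, which contributes zero to the right side of (20). The resulting process has limit law $\pi$ and satisfies $E\|\varphi(\hat X_n)-n\mu_\theta\|^2=O(n)$. Moreover,

$$E\ell(\hat X_n)\ge\Big(\frac1{1+\epsilon}\int\chi\kappa\,\mathrm d\hat\pi+o(1)\Big)\log n.$$

It remains to pass to $\tilde X_n$, coupled with $\hat X_n$ through $\theta$. For a sample $y$ of size $n$, let $\theta'$ follow the posterior at $y$. Inequality (4) with $z=0$ gives

$$nE^y\|\theta'-y/n\|^2\le\ell(y)+n\|\theta-y/n\|^2.$$

With $y=\tilde X_n$, the upper bound already proved shows that $E\|g(\theta)-m(\tilde X_n)\|^2=O(n^{-1}\log n)$. Then (19) gives $E\ell(\hat X_n)\le E\ell(\tilde X_n)+O(\sqrt{\log n})$. Letting $\epsilon\to0$ and $\chi\uparrow1$ completes the proof. ■
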